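\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ff}{\mathbb{F}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\Code}{\mathsf{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\alp}{\mathsf{a}}
\newcommand{\bet}{\mathsf{b}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pE}{\widetilde{\mathsf{E}}}

\title{The Exact Radius of Convex Decoding\\ for Random Nonbinary Expander Codes}
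\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expander codes with independent random generic MDS constituent codes of relative
redundancies $\delta_A$ and $\delta_B$, $\delta_A+\delta_B<1$, are considered. The graph is a
sufficiently good expander, and its degree and the field size are large constants. It is shown
that, with high probability, a semidefinite program of polynomial size corrects every error
pattern of relative weight up to approximately $\delta_A\delta_B$. This is optimal: in
characteristic two, every linear or semidefinite relaxation of nearest-neighbor decoding that
corrects a slightly larger fraction has exponential size, although the relative minimum distance
is at least approximately $4\delta_A\delta_B$. It is also shown that the standard
linear-programming decoder corrects every pattern of relative weight up to approximately
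$\frac45\delta_A\delta_B$, and that it attains the optimal fraction $\delta_A\delta_B$ when the
error values are fixed before the code is drawn.
\end{abstract}

\section{Introduction}

Expander codes were introduced in~\cite{SS}, following the graph construction of~\cite{Tanner}.
In the bipartite version~\cite{Zemor}, the symbols lie on the edges of an expander, and the two
sides impose constituent codes of relative distances about $\delta_A$ and $\delta_B$. The
relative minimum distance is then at least approximately the \emph{product bound}
$\delta_A\delta_B$. Iterative decoders correct a quarter~\cite{Zemor} or a
half~\cite{SR},~\cite{BZ05},~\cite{RS} of this fraction.

Linear-programming (LP) decoding~\cite{FWK} minimizes the distance to the received word over a
fixed convex set containing the code. When the optimum is a codeword, it is certified to be a
nearest one. LP decoding was shown to correct a constant fraction of errors in~\cite{FMSSW}. For
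the codes above, the fraction $\frac14\delta_A\delta_B$ was obtained in~\cite{FS} in the binary
case (see also~\cite{KS}), and by Skachek~\cite{Skachek} over every finite field. Skachek asked
whether methods based on linear programming can reach $\frac12\delta_A\delta_B$. This is part of a
larger question: \emph{how many errors can a convex program of reasonable size correct in an
expander code, if arbitrary auxiliary variables and constraints are allowed?}

Two later lines of work bear on this question. List decoding of expander codes reached the
Johnson bound in~\cite{JST}, by rounding semidefinite programs (SDP). It reached the product
bound in~\cite{ST}, by regularity lemmas and enumeration. In the other direction, Ghazi and
Lee~\cite{GL} showed that, on random LDPC codes, the Sherali--Adams hierarchy (and, for
infinitely many check degrees, the Lasserre hierarchy) gains at most a constant factor over the
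basic LP. To our knowledge, matching bounds valid for all relaxations were not known for expander
codes.

In this work, we answer the question for random nonbinary expander codes. We take any
sufficiently good expander of large constant degree with $N$ edges, a large constant field, and
independent random generic MDS constituent codes with $\delta_A+\delta_B<1$. Put
$N_0=\delta_A\delta_BN$. For a fixed $\varepsilon>0$, the following hold with high probability.
\begin{itemize}
\item An SDP decoder of polynomial size corrects every pattern of $(1-\varepsilon)N_0$ errors
(Theorem~\ref{thm:sdp}).
\item In characteristic two, every LP or SDP decoder that corrects $(1+\varepsilon)N_0$ errors has
size $2^{\Omega(N)}$ (Theorem~\ref{thm:converse}). The minimum distance is at least
$(4-\varepsilon)N_0$, so the obstruction is not information-theoretic.
\item The LP decoder of~\cite{Skachek}, unchanged, corrects every pattern of
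$(\frac45-\varepsilon)N_0$ errors (Theorem~\ref{thm:lp}). It corrects $(1-\varepsilon)N_0$ errors
in arbitrary positions if their values are fixed before the code is drawn
(Theorem~\ref{thm:oblivious}). The converse applies in that model as well, so there this program
of linear size is optimal among all convex decoders of subexponential size.
\end{itemize}
For this ensemble, the answer to the question in~\cite{Skachek} is therefore positive. The radius
$N_0$ was already accessible to list decoders~\cite{ST}. What is new is that a single convex
program attains it, and that no small one exceeds it. The positive results rest on an inequality
for all pseudocodewords, in which the freedom of the adversary to choose error values appears as
a loss of dimension. The converse applies a rank bound of Pelleriti and Pokutta~\cite{PP}, which
builds on~\cite{KL}, to the \emph{error cores} of~\cite{FS},~\cite{Skachek}.

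Section~\ref{sec:code} defines the ensemble, and Section~\ref{sec:decoders} defines the decoders.
Pseudocodewords are analyzed in Section~\ref{sec:structure}. Sections~\ref{sec:lp}
and~\ref{sec:sdp} contain the LP and SDP guarantees, and Section~\ref{sec:converse} contains the
converse. Section~\ref{sec:discussion} compares the bounds and lists what remains open.

\section{Code Construction}
\label{sec:code}

Let $(A\cup B,E)$ be a simple $\Delta$-regular bipartite graph with $V=A\cup B$, $|A|=|B|=n$ and
$N=|E|=\Delta n$. Let $\gamma$ be its second largest eigenvalue divided by $\Delta$, and let
$E(v)$ be the set of edges at $v$. Fix rational $\delta_A,\delta_B>0$ with
$R=1-\delta_A-\delta_B>0$. We consider only degrees for which $\delta_A\Delta$ and
$\delta_B\Delta$ are integers. Write $\delta_v=\delta_A$ for $v\in A$, $\delta_v=\delta_B$ for
$v\in B$, and $N_0=\delta_A\delta_BN$. Given linear codes $\code(v)\subseteq\ff^{E(v)}$ of
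redundancy $\delta_v\Delta$ over $\ff=\ff_q$, the expander code is
\[
\Code=\{\bc\in\ff^E:\ \bc_{E(v)}\in\code(v)\text{ for all }v\in V\}.
\]
Its rate is at least $R$.

{\em Definition:} A linear code of length $\Delta$ and redundancy $\delta\Delta$ is
\emph{generic} if all linearly independent codewords $\bb_1,\dots,\bb_k$, $k\ge1$, satisfy
\begin{equation}
\sum_{e=1}^{\Delta}\big|\{b_{1,e},\dots,b_{k,e}\}\setminus\{0\}\big|>k\delta\Delta .
\label{eq:generic}
\end{equation}
The case $k=1$ says that the code is MDS. The general condition is in the spirit of the
generalized Singleton bound~\cite{ShT}.

\begin{lemma}
The kernel of a uniformly random $\delta\Delta\times\Delta$ matrix is a generic code of redundancy
$\delta\Delta$ with probability at least $1-\Delta(\Delta+1)^{\Delta^2}/(q-1)$.
\label{lem:generic}
\end{lemma}

\begin{IEEEproof}
A $k$-tuple that violates~(\ref{eq:generic}) is specified by its pattern of zeros and equalities
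in each coordinate, together with at most $k\delta\Delta$ symbols. There are at most
$(\Delta+1)^{\Delta^2}$ patterns. An independent $k$-tuple lies in the kernel with probability
$q^{-k\delta\Delta}$. The expected number of violating tuples in the kernel is thus at most
$\Delta(\Delta+1)^{\Delta^2}$, and one such tuple yields $q-1$ by scaling. If there is none, the
Singleton bound forces the matrix to have full rank.
\end{IEEEproof}

In our ensemble, \emph{the codes $\code(v)$ are independent, and each is uniform among the generic
codes of its length and redundancy.} For large $q$, this conditions a random matrix on an event of
probability at least $\frac12$. Hence, for fixed independent vectors $\bb_1,\dots,\bb_k$ and a
fixed $\bh\ne0$,
\begin{equation}
\Pr[\bb_1,\dots,\bb_k\in\code(v)]\le2q^{-k\delta_v\Delta},\qquad
\Pr[\bh\in\code(v)^\perp]\le2q^{-(1-\delta_v)\Delta}.
\label{eq:prob}
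\end{equation}

{\em Definition:} A statement holds \emph{for almost all codes} if it holds with probability
$1-O(2^{-N})$ on every graph with $\gamma\le\gamma_0$ and $\Delta\ge\Delta_0$, whenever
$q\ge q_0$. Here $\gamma_0>0$ and $\Delta_0$ depend only on $\delta_A$, $\delta_B$ and the
constants fixed in the statement, and $q_0$ depends on these and on $\Delta$.

Throughout, $\varepsilon\in(0,\frac12)$ is fixed. The constant $\eta>0$ is sufficiently small in
terms of $\delta_A,\delta_B,\varepsilon$, and we take $\gamma_0\le\eta$. In the proofs, constants
implied by $O(\cdot)$ depend only on $\delta_A$ and $\delta_B$. We write $x_+=\max(x,0)$.

It is convenient to use units in which the product bound equals one. For functions on vertices or
on edges, put
\[
\av{x}_A=\frac{\sum_{u\in A}x_u}{\delta_Bn},\qquad
\av{x}_B=\frac{\sum_{v\in B}x_v}{\delta_An},\qquad
\av{x}_E=\frac{\sum_{e\in E}x_e}{N_0},\qquad
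\av{x}_v=\frac{\sum_{e\in E(v)}x_e}{\delta_v\Delta},
\]
and $\av{x}_V=\av{x}_A+\av{x}_B$. The \emph{measure} of a set is the value of the corresponding
sum on its indicator. All measures are $O(1)$. Applying $\av{\cdot}_A$ or $\av{\cdot}_B$ to the
function $v\mapsto\av{x}_v$ gives $\av{x}_E$. For $x:V\to\mathbb{R}$, let
$\cN x(u)=(\delta_u\Delta)^{-1}\sum_{v\sim u}x_v$. The spectral bound gives the usual mixing
inequalities
\begin{align}
\av{x_ux_v}_E&\le\av{x}_A\av{x}_B+O(\gamma)\av{x^2}_V,\label{eq:mix1}\\
\big\langle(\cN x-\av{x}_B)^2\big\rangle_A&\le O(\gamma^2)\av{x^2}_B,\label{eq:mix2}
\end{align}
where $u\in A$ and $v\in B$ are the endpoints of the edge. Inequality~(\ref{eq:mix2}) also holds
with the sides exchanged.

We need one local and one global property of the ensemble. The second half of the next proof is
the pruning argument of~\cite{KRSW}.

\begin{lemma}
Let $\Lambda_e\subseteq\ff$, $e\in E(v)$, be sets of size at most $\ell$, and put
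$\lambda=\ell/(\eta\delta_v)$. At most $\lambda^\lambda$ words $\bb\in\code(v)$ have
$b_e\notin\Lambda_e$ in fewer than $(1-\eta)\delta_v\Delta$ positions.
\label{lem:list}
\end{lemma}

\begin{IEEEproof}
If $k$ such words are independent, then~(\ref{eq:generic}) gives
$k\delta_v\Delta<\ell\Delta+k(1-\eta)\delta_v\Delta$, so $k<\lambda$. It remains to show that an
affine subspace of $\code(v)$ of dimension $k$ contains at most $\lambda^k$ such words. For
$k\ge1$, the subspace is nonconstant in more than $\delta_v\Delta$ positions. Each of the words
has $b_e\in\Lambda_e$ in at least $\eta\delta_v\Delta$ of those positions. Each of the at most
$\ell\Delta$ possible pairs $(e,b_e)$ cuts out a subspace of dimension $k-1$. Double counting and
induction complete the proof.
\end{IEEEproof}

Suppose we are given $\by\in\ff^E$ and lists $\cL_v\subseteq\code(v)$ with linear spans $U_v$. For
$e=\{u,v\}$, regard the words of $\cL_u$ and $\cL_v$ as vectors in $U_u\oplus U_v$. Let
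$\mathcal{R}_e$ be spanned by the listed words $\bb$ with $b_e\in\{0,y_e\}$, and by the differences
$\bb-\bb'$ of listed words with $b_e=b'_e$. Put
\[
X_e=(U_u\oplus U_v)/\mathcal{R}_e .
\]
The dimension of $X_e$ counts the degrees of freedom that the lists retain on $e$.

\begin{lemma}
Fix $\eta>0$, $M\ge1$ and $\nu\ge0$. Let $\cY\subseteq\ff^E$ be a set of at most $2^Nq^{\nu N_0}$
vectors, chosen before the code. For almost all codes, the following holds for all $\by\in\cY$,
all lists of size at most $M$, and all subspaces $U'_v\subseteq U_v$. If $d_e$ is the dimension of
the image of $U'_u\oplus U'_v$ in $X_e$, then
\begin{equation}
\av{d}_E\ge\av{\dim U'}_V-\nu-\eta .
\label{eq:count}
\end{equation}
\label{lem:count}
\end{lemma}

\begin{IEEEproof}
Choose a basis of each $U_v$ whose first $k_v$ vectors form a basis of $U'_v$. The \emph{type} of
the configuration records $\by$, the list sizes and dimensions, and the coordinates of the listed
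words in these bases. It also records, for each edge $e$, which listed words carry $0$, which
carry $y_e$, and which carry equal symbols. There are at most $|\cY|\,C^Nq^{2M^2n}$ types, where
$C$ depends only on $M$. The type determines each $\mathcal{R}_e$ in coordinates, and hence each
$d_e$.

Evaluation at $e$ is a linear functional on $U_u\oplus U_v$, whose restriction to $\mathcal{R}_e$
is prescribed by the type. Its restriction to $U'_u\oplus U'_v$ therefore has at most $q^{d_e}$
possibilities. Together, these restrictions determine the first $k_v$ basis vectors at every
vertex. By~(\ref{eq:prob}), a given type occurs with probability at most
\[
4^n\,q^{\sum_ed_e-\sum_vk_v\delta_v\Delta}=4^n\,q^{N_0(\av{d}_E-\av{k}_V)} .
\]
Summing over the types that violate~(\ref{eq:count}) gives at most $(8C)^Nq^{2M^2n-\eta N_0}$.
This is below $2^{-N}$ when $\Delta\ge4M^2/(\eta\delta_A\delta_B)$ and $q$ is large.
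\end{IEEEproof}

Random bipartite-graph codes are known to exceed the product bound~\cite{BZ06}. In our ensemble,
they do so by a factor of at least about four.

\begin{proposition}
Almost all codes have minimum distance at least $(4-\varepsilon)N_0$.
\label{prop:distance}
\end{proposition}

\begin{IEEEproof}
Let $\bx\ne0$ be a codeword. Let $\omega$ be the measure of its support, and let $\sigma$ be the
measure of the set of endpoints of that support. The local distances give $\omega\ge\sigma/2$,
and~(\ref{eq:mix1}) gives $\omega\le\sigma^2/4+O(\eta)\sigma$. Thus $\sigma\ge1$.
Lemma~\ref{lem:count}, with $\cY=\{0\}$, $\cL_v=\{\bx_{E(v)}\}$ and $U'_v=U_v$, gives
$\omega\ge\sigma-\eta$. Therefore $\sigma\ge4-O(\eta)$, and so $\omega\ge4-O(\eta)$.
\end{IEEEproof}

\section{Convex Decoders}
\label{sec:decoders}

As in~\cite{Skachek}, a word $\bx\in\ff^E$ is represented by the vector
$\Xi(\bx)\in\{0,1\}^{qN}$ whose entry $(e,\alpha)$ indicates whether $x_e=\alpha$.

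{\em Definition:} A \emph{convex decoder of size $r$} is a set
\[
\mathcal{K}=\{\bff\in\mathbb{R}^{qN}:\ \mathcal{A}(\bff,\bw)\succeq0\text{ for some }\bw
\text{ with }(\bff,\bw)\in\mathcal{H}\}\ \supseteq\ \Xi(\Code),
\]
where $\mathcal{H}$ is an affine subspace and $\mathcal{A}$ is an affine map into the real
symmetric $r\times r$ matrices. On receiving $\bz$, the decoder minimizes
$\sum_e(1-f_e^{(z_e)})$ over $\mathcal{K}$. It \emph{succeeds} on a codeword $\bc$ and an error
vector $\by$ if $\Xi(\bc)$ is the unique minimizer for $\bz=\bc+\by$. It \emph{corrects} $\by$ if
it succeeds for every $\bc\in\Code$.

The set $\mathcal{K}$ may depend on the code in any way, but not on the received word. An LP with
$r$ inequalities is the case of diagonal $\mathcal{A}$. At $\Xi(\bx)$, the objective equals the
Hamming distance $\mathsf{d}(\bx,\bz)$. Every convex decoder thus has the nearest-neighbor
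certificate property.

The \emph{LP decoder} of~\cite{Skachek} uses the following polytope $\cQ$, of size linear in $N$.
Its points, the \emph{pseudocodewords}, consist of probability distributions $w_v$ on $\code(v)$
and $f_e$ on $\ff$. For both endpoints $v$ of $e$, the distribution of $b_e$ under $w_v$ must be
$f_e$.

The \emph{SDP decoder of level $\ell$} is a standard strengthening. For each $S\subseteq V$ with
$|S|\le\ell+2$, it has a distribution $\mu_S$ on tuples $(\bb_v\in\code(v))_{v\in S}$ in which
adjacent vertices agree on their common edge. These distributions have consistent marginals, and
$w_v=\mu_{\{v\}}$. In addition, for each $|S|\le\ell$ and each tuple $\beta$ on $S$, the matrix
\begin{equation}
\Big(\mu_{S\cup\{u,v\}}\big[\bb_S=\beta,\ \bb_u=\bb,\ \bb_v=\bb'\big]\Big)_{(u,\bb),(v,\bb')}
\label{eq:psd}
\end{equation}
is positive semidefinite. For constant $q$, $\Delta$ and $\ell$, the size is polynomial in $N$.

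Both feasible sets are invariant under translation by a codeword. In
Sections~\ref{sec:structure}--\ref{sec:sdp} we may therefore assume that $\bc=0$.

\section{Structure of Pseudocodewords}
\label{sec:structure}

Let the error vector $\by$ have support $T$ of measure at most $\rho\le1$. Define
$\cL_v^0=\{0\}$ and, for $i\ge0$ and $e=\{u,v\}$,
\begin{align*}
\Lambda_e^i&=\{y_e\}\cup\{b_e:\ \bb\in\cL_u^i\cup\cL_v^i\},\\
\cL_v^{i+1}&=\{\bb\in\code(v):\ b_e\notin\Lambda_e^i\text{ for fewer than }
(1-\eta)\delta_v\Delta\text{ edges }e\}.
\end{align*}
The lists increase with $i$. By Lemma~\ref{lem:list}, for $i\le\lceil1/\eta\rceil$ their sizes are
at most a constant $M=M(\delta_A,\delta_B,\eta)$. Only these indices are used below. We assume
that the conclusion of Lemma~\ref{lem:count} holds for $\by$, with this $M$ and some $\nu$. Two
choices will be used:
\begin{itemize}
\item $\nu=\rho$, where $\cY$ consists of all vectors of weight at most $\rho N_0$;
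\item $\nu=0$, where $\cY$ is a prescribed set of at most $2^N$ vectors.
\end{itemize}

For a pseudocodeword, put $p_v=1-w_v(0)$, $\phi_e=1-f_e^{(0)}$ and $W=\av{p}_V$. Thus $W=0$ only
at the transmitted codeword. We split these masses as follows:
\[
s_v^i=w_v(\cL_v^i\setminus\{0\}),\qquad g_v^i=p_v-s_v^i,\qquad
h_e^i=f_e(\Lambda_e^i\setminus\{0,y_e\}),\qquad j_e^i=f_e(\ff\setminus\Lambda_e^i).
\]
The index is omitted when it is fixed. By the definition of the lists,
\begin{equation}
j_e^i\le\min(g_u^i,g_v^i),\qquad \av{j^i}_v\ge(1-\eta)g_v^{i+1}.
\label{eq:junk}
\end{equation}
Let $D$ be the objective at the pseudocodeword minus the objective at $\Xi(0)$, divided by $N_0$.
An edge outside $T$ contributes $\phi_e=j_e+h_e$ to this difference. An edge in $T$ contributes
$-f_e^{(y_e)}=j_e+h_e-\phi_e$. Hence, for every index,
\begin{equation}
D=\av{j}_E+\av{h}_E-\av{\one_T\phi}_E .
\label{eq:D}
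\end{equation}
A decoder succeeds if $D>0$ at all of its feasible points with $W>0$.

\begin{lemma}
Every pseudocodeword satisfies $p\le\cN p$ and $\av{p^2}_V\le W^2$.
\label{lem:flat}
\end{lemma}

\begin{IEEEproof}
The local distance gives $p_v\le\av{\phi}_v$, and $\phi_e\le\min(p_u,p_v)$. Thus $p\le\cN p$.
By~(\ref{eq:mix1}), $\av{p^2}_V\le2\av{p_up_v}_E\le W^2/2+O(\gamma)\av{p^2}_V$, and $\gamma$ is
small.
\end{IEEEproof}

The next lemma converts the dimension count of Lemma~\ref{lem:count} into a statement about
probability mass. Listed words may be linearly dependent. To handle this, we filter their span by
density, in the manner of Harder and Narasimhan~\cite{HN}.

\begin{lemma}
For every pseudocodeword, every index and every $\Theta\ge0$,
\[
\av{h}_E\ge\av{\min(s,\Theta)}_V-(\nu+\eta)\Theta .
\]
\label{lem:key}
\end{lemma}

\begin{IEEEproof}
In this proof, $w_v$ is restricted to $\cL_v\setminus\{0\}$. Build a chain
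$0=U_{v,0}\subsetneq U_{v,1}\subsetneq\dots$ ending at $U_v$, by choosing $U_{v,k}$ to maximize
the \emph{slope}
\[
\theta_{v,k}=\frac{w_v(U_{v,k}\setminus U_{v,k-1})}{\dim(U_{v,k}/U_{v,k-1})}.
\]
Maximality implies that the slopes are nonincreasing in $k$. It also implies that, for every
subspace $Z$ between $U_{v,k-1}$ and $U_{v,k}$,
\begin{equation}
w_v(U_{v,k}\setminus Z)\ge\theta_{v,k}\dim(U_{v,k}/Z).
\label{eq:slope}
\end{equation}
Let $U_v(\theta)$ be the last member of the chain with slope greater than $\theta$, or $0$ if there
is none. Since $s_v=\sum_k\theta_{v,k}\dim(U_{v,k}/U_{v,k-1})$, we have
\begin{equation}
\int_0^\Theta\dim U_v(\theta)\,d\theta
=\sum_k\min(\theta_{v,k},\Theta)\dim(U_{v,k}/U_{v,k-1})\ge\min(s_v,\Theta).
\label{eq:vertex}
\end{equation}

Fix $e=\{u,v\}$, and let $d_e(\theta)$ be the dimension of the image of
$U_u(\theta)\oplus U_v(\theta)$ in $X_e$. Listed words carrying $0$ or $y_e$ map to zero. All
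listed words carrying another symbol $\alpha$ map to one vector $\bar\alpha$.

Merge the steps of the two chains in order of nonincreasing slope, keeping the order within each
chain. Adding their images one at a time gives a chain $0=Y_0\subseteq Y_1\subseteq\dots$ in $X_e$.
Suppose that step $t$ adds the image of $U_{u,k}$; the other endpoint is treated alike. Let $Z$ be
the preimage of $Y_{t-1}$ in $U_{u,k}$. Then $Z\supseteq U_{u,k-1}$ and
$\dim(U_{u,k}/Z)=\dim(Y_t/Y_{t-1})$. Each listed word in $U_{u,k}\setminus Z$ carries a symbol
$\alpha\notin\{0,y_e\}$ with $\bar\alpha\in Y_t\setminus Y_{t-1}$. By~(\ref{eq:slope}), these
symbols have $f_e$-mass at least $\theta_{u,k}\dim(Y_t/Y_{t-1})$. Different steps give disjoint
sets of symbols, so summing over $t$ yields
\[
h_e\ge\int_0^\infty d_e(\theta)\,d\theta .
\]
Now apply~(\ref{eq:count}) to the subspaces $U_v(\theta)$, integrate over $0\le\theta\le\Theta$,
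and use~(\ref{eq:vertex}).
\end{IEEEproof}

\begin{proposition}
Let $P\ge P'$ be the numbers $\av{p}_A$ and $\av{p}_B$ in decreasing order. For every index,
\begin{equation}
D\ge\av{j}_E+\av{s}_V-\nu P-\rho P'-O(\eta)W .
\label{eq:basic}
\end{equation}
In particular, if $\nu=\rho$, then
\begin{equation}
D\ge(1-\rho)W-\av{g}_V-O(\eta)W .
\label{eq:listed}
\end{equation}
\end{proposition}

\begin{IEEEproof}
By Lemma~\ref{lem:flat} and~(\ref{eq:mix2}), there is a function $\epsilon\ge0$ with
$\av{\epsilon}_V=O(\eta)W$ such that $p\le\av{p}_B+\epsilon$ on $A$ and $p\le\av{p}_A+\epsilon$ on
$B$. Hence $\phi_e\le P'+\epsilon_u+\epsilon_v$, which gives
$\av{\one_T\phi}_E\le\rho P'+O(\eta)W$. Also $s_v\le P+\epsilon_v$, so Lemma~\ref{lem:key} with
$\Theta=P$ gives $\av{h}_E\ge\av{s}_V-\nu P-O(\eta)W$. Substitution in~(\ref{eq:D})
proves~(\ref{eq:basic}). For~(\ref{eq:listed}), use $P+P'=W=\av{s}_V+\av{g}_V$.
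\end{IEEEproof}

\section{Correcting Errors with Linear Programming}
\label{sec:lp}

Fix a pseudocodeword with $W>0$. The numbers $\av{g^i}_V$ are nonincreasing and start at $W$.
Hence some $i<\lceil1/\eta\rceil$ satisfies $\av{g^i-g^{i+1}}_V\le\eta W$. We use this index
throughout the section, and put $G=\max(\av{g}_A,\av{g}_B)$. The function
$\epsilon'=g^i-(1-\eta)g^{i+1}$ is nonnegative, and $\av{\epsilon'}_V\le2\eta W$.
By~(\ref{eq:junk}),
\begin{equation}
\av{j}_v\ge g_v-\epsilon'_v,\qquad \av{j}_E\ge G-2\eta W .
\label{eq:JG}
\end{equation}

\begin{theorem}
Let $\cY$ be a set of at most $2^N$ error vectors of weight at most $(1-\varepsilon)N_0$, chosen
before the code. For almost all codes, the LP decoder corrects every vector in $\cY$.
\label{thm:oblivious}
\end{theorem}

For example, $\cY$ may consist of the restrictions of one fixed vector to all sets of at most
$(1-\varepsilon)N_0$ positions. The positions may then be selected with knowledge of the code.

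\begin{IEEEproof}
Take $\nu=0$ and $\rho=1-\varepsilon$. Since $G+\av{s}_V\ge P$, inequalities~(\ref{eq:basic})
and~(\ref{eq:JG}) give $D\ge\varepsilon P-O(\eta)W\ge(\varepsilon/2-O(\eta))W>0$.
\end{IEEEproof}

An adversary who also selects the values can make the received word agree with wrong local
codewords at a constant fraction of the vertices. Lemma~\ref{lem:key} limits the measure of the set
on which this comes at no cost. To exploit it, we need an elementary inequality, proved in the
Appendix.

\begin{lemma}
If $\alp,\bet\ge0$, and $\alp\ge1$ or $\bet\le1$, then
\[
\max(\alp,\bet)\min\big(\alp\bet,\tfrac45\big)\le\tfrac15(1-\bet)+\big(\alp+\bet-\tfrac45\big)_+ .
\]
\label{lem:elementary}
\end{lemma}

\begin{theorem}
For almost all codes, the LP decoder corrects every error vector of weight at most
$(\frac45-\varepsilon)N_0$.
\label{thm:lp}
\end{theorem}

\begin{IEEEproof}
Take $\nu=\rho=\frac45-\varepsilon$. Let $S_\theta=\{v:s_v>\theta\}$, and let $\alp_\theta$ and
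$\bet_\theta$ be the measures of $S_\theta\cap A$ and $S_\theta\cap B$. Then
$\int_0^\infty(\alp_\theta+\bet_\theta)\,d\theta\le W$. Both functions are nonincreasing, so we
cannot have $\alp_\theta<1<\bet_\theta$ at one level and $\bet_\theta<1<\alp_\theta$ at another.
Exchanging the sides if necessary, we may assume that Lemma~\ref{lem:elementary} applies at every
level.

\emph{Step 1: the mass at a vertex.} For $e=\{u,v\}$, let $\sigma_{u,e}$ be the $w_u$-mass of the
listed words that are nonzero on $e$. The local distance gives $\av{\sigma_u}_u\ge s_u$. We have
$j_e+\sigma_{u,e}\le\phi_e\le g_v+s_v$, and also $j_e+\sigma_{u,e}\le g_v+s_u$
by~(\ref{eq:junk}). Thus $j_e+\sigma_{u,e}\le g_v+\min(s_u,s_v)$. Summing over $E(u)$ and
using~(\ref{eq:JG}), we get
\[
p_u\le\cN g(u)+\int_0^{s_u}\cN\one_{S_\theta}(u)\,d\theta+\epsilon'_u .
\]
By~(\ref{eq:mix2}), the Cauchy--Schwarz inequality and Lemma~\ref{lem:flat},
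\[
\big\langle|\cN g-\av{g}_B|\big\rangle_A=O(\eta)W,\qquad
\big\langle\one_{S_\theta}|\cN\one_{S_\theta}-\bet_\theta|\big\rangle_A
=O(\eta)\sqrt{\alp_\theta\bet_\theta}.
\]
The same holds on the other side. So there is $\epsilon\ge0$ with $\av{\epsilon}_V=O(\eta)W$ such
that
\begin{equation}
p_u\le G+\int_0^{s_u}\bet_\theta\,d\theta+\epsilon_u\quad(u\in A),\qquad
p_v\le G+\int_0^{s_v}\alp_\theta\,d\theta+\epsilon_v\quad(v\in B).
\label{eq:peak}
\end{equation}

\emph{Step 2: the range of levels.} Let $\Theta$ be the largest number for which
$\{u\in A:s_u\ge\Theta\}$ has measure at least $\sqrt\eta$. Then $\Theta\le W/\sqrt\eta$, and this
set contains a vertex $u$ with $\epsilon_u=O(\sqrt\eta)W$. The function
$x\mapsto\int_0^x(1-\bet_\theta)\,d\theta$ is convex and vanishes at $0$. By~(\ref{eq:peak}), it is
at most $G+\epsilon_u$ at $x=s_u$. Hence
\begin{equation}
\int_0^\Theta(1-\bet_\theta)\,d\theta\le G+O(\sqrt\eta)W .
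\label{eq:range}
\end{equation}

\emph{Step 3: the mass on the errors.} Bound $\phi_e$ by~(\ref{eq:peak}) at the endpoint with the
smaller value of $s$. This gives
\[
\phi_e\le G+\int_0^{\min(s_u,s_v)}\max(\alp_\theta,\bet_\theta)\,d\theta+\epsilon_u+\epsilon_v .
\]
By~(\ref{eq:mix1}), the edges of $T$ with both endpoints in $S_\theta$ have measure at most
$\min(\alp_\theta\bet_\theta,\frac45)+O(\eta)(\alp_\theta+\bet_\theta)$. For $\theta\ge\Theta$ we
have $\alp_\theta<\sqrt\eta$, so those levels contribute $O(\sqrt\eta)W$. Therefore
\begin{equation}
\av{\one_T\phi}_E\le\rho G+\int_0^\Theta\max(\alp_\theta,\bet_\theta)
\min\big(\alp_\theta\bet_\theta,\tfrac45\big)\,d\theta+O(\sqrt\eta)W .
\label{eq:errors}
\end{equation}

\emph{Step 4: conclusion.} The levels $\theta\in[0,\Theta]$ with
$\alp_\theta+\bet_\theta>\frac45$ form an initial interval. Lemma~\ref{lem:key}, applied at its
right end, gives
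\[
\av{h}_E\ge\int_0^\Theta\big(\alp_\theta+\bet_\theta-\tfrac45\big)_+\,d\theta-\sqrt\eta\,W .
\]
Substitute this, (\ref{eq:JG}) and~(\ref{eq:errors}) in~(\ref{eq:D}). The coefficient of $G$ is
$\varepsilon+\frac15$. Bound $\frac15G$ from below by~(\ref{eq:range}). The resulting integrand is
nonnegative by Lemma~\ref{lem:elementary}, so
\[
D\ge\varepsilon G-O(\sqrt\eta)W .
\]
This is positive if $G\ge W/20$. Otherwise, (\ref{eq:listed}) gives $D\ge W/5-2G-O(\eta)W>0$.
\end{IEEEproof}

\section{Using Semidefinite Constraints}
\label{sec:sdp}

In this section, we reach the product bound for arbitrary errors. For a true codeword, expansion
gives a dichotomy. Either almost all of its local words are listed, or the unlisted ones occupy
measure about one on some side. In the first case~(\ref{eq:listed}) applies, and in the second the
word is far from $\by$. We obtain the same dichotomy for SDP solutions by conditioning on a random
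sample of vertices. This technique is from~\cite{BRS}, and it was applied to expander codes
in~\cite{JST}.

\begin{theorem}
There is $\ell=\ell(\delta_A,\delta_B,\varepsilon)$ such that, for almost all codes, the SDP
decoder of level $\ell$ corrects every error vector of weight at most $(1-\varepsilon)N_0$.
\label{thm:sdp}
\end{theorem}

\begin{IEEEproof}
Take $\nu=\rho=1-\varepsilon$, $m=\lceil1/\eta\rceil$ and $\ell=2m$. Fix a feasible point. Write
$\pE$ for the linear functional that its distributions define on sums of functions of two
vertices. Let $\xi_v$ indicate that $\bb_v\notin\cL_v^1$, and let $\chi_v$ indicate that
$\bb_v\notin\cL_v^2$. Thus $\pE\xi_v=g_v^1$ and $\pE\chi_v=g_v^2$, where the superscripts are list
indices.

Sample $m$ vertices from each side, uniformly and independently. Then sample their local words from
the corresponding distribution $\mu_S$, and call the whole outcome $\omega$. Conditioning on
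$\omega$ gives a functional $\pE_\omega$. Its one-vertex marginals form a point of $\cQ$, whose
quantities we mark by $\omega$. The averages of $D_\omega$ and $W_\omega$ are $D$ and $W$.
By~(\ref{eq:psd}), $\pE_\omega$ is nonnegative on squares of sums of one-vertex functions. Hence
variances under $\pE_\omega$ are nonnegative, a covariance is at most the mean of the two
variances, and~(\ref{eq:mix1}) remains valid under $\pE_\omega$.

Let $\Gamma_\omega$ be the sum of the variances of $\av{\xi}_A$, $\av{\xi}_B$, $\av{\chi}_A$ and
$\av{\chi}_B$ under $\pE_\omega$. We claim that the average of $\Gamma_\omega$ is $O(\eta)W$.
Consider $Z=\av{\xi}_A$ and its estimate $\hat Z=(\delta_Bm)^{-1}\sum_t\xi_{u_t}$, where the $u_t$
are the sampled vertices of $A$. Given $\omega$, the estimate is a constant, so the variance of $Z$
is at most $\pE_\omega(Z-\hat Z)^2$. Averaging first over the local words, and then over the
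sampled vertices, turns this bound into
\[
\tfrac1m\,\pE\big(Z/\delta_B-Z^2\big)\le\frac{W}{m\delta_B}.
\]
The other three variances are bounded in the same way, which proves the claim.

We may assume that $\eta\le\varepsilon/4$. For each $\omega$ there are two cases.

\emph{Case 1:} $\max(\av{g^1_\omega}_A,\av{g^1_\omega}_B)\ge1-\varepsilon/2$.
Use~(\ref{eq:junk}) and~(\ref{eq:D}) with index $0$, together with $\phi\le1$. We get
\[
D_\omega\ge(1-\eta)(1-\varepsilon/2)-\rho\ge\varepsilon/4\ge\tfrac14\delta_A\delta_B\,\varepsilon W_\omega ,
\]
since $W_\omega\le1/\delta_A+1/\delta_B\le1/(\delta_A\delta_B)$.

\emph{Case 2:} both numbers are smaller than $1-\varepsilon/2$. If $\chi_u=1$, then $\bb_u$ has a
symbol outside $\Lambda_e^1$ on at least $(1-\eta)\delta_u\Delta$ edges $e=\{u,v\}$. On each such
edge, agreement forces $\xi_v=1$. Apply~(\ref{eq:mix1}) to the function that equals $\chi$ on $A$
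and $\xi$ on $B$:
\[
(1-\eta)\av{g^2_\omega}_A\le\pE_\omega\av{\chi_u\xi_v}_E
\le\av{g^2_\omega}_A\av{g^1_\omega}_B+\tfrac12\Gamma_\omega+O(\eta)W_\omega .
\]
Adding the symmetric inequality gives
$\frac{\varepsilon}{4}\av{g^2_\omega}_V\le\Gamma_\omega+O(\eta)W_\omega$. By~(\ref{eq:listed}) with
index $2$,
\[
D_\omega\ge\varepsilon W_\omega-4\Gamma_\omega/\varepsilon-O(\eta/\varepsilon)W_\omega .
\]

Combining the cases and averaging over $\omega$, we obtain
$D\ge\big(\frac14\delta_A\delta_B\varepsilon-O(\eta/\varepsilon)\big)W$. This is positive whenever
$W>0$.
\end{IEEEproof}

\section{Error Cores Defeat Every Small Decoder}
\label{sec:converse}

An \emph{error core} is a subgraph of erroneous edges with large minimum degrees. It was shown
in~\cite{Skachek} that the LP decoder can fail only in the presence of a core with degrees at least
$\frac14\delta_v\Delta$. We now exhibit a core, with degrees slightly above $\delta_v\Delta$, on
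which all convex decoders of subexponential size fail.

The \emph{psd rank} of a nonnegative matrix $\mathsf{M}$ is the least order of real positive
semidefinite matrices $\mathsf{A}_x,\mathsf{B}_z$ with
$\mathsf{M}_{xz}=\mathrm{tr}(\mathsf{A}_x\mathsf{B}_z)$. We use two known results. The first is the
factorization theorem (\cite{Yannakakis},~\cite{GPT}; see~\cite[Theorem~2.4]{PP}). Take finitely
many points of a set $\mathcal{K}$ of size $r$, and finitely many affine functions that are
nonnegative on $\mathcal{K}$. Then the matrix of their values has psd rank at most $r+1$. For the
second result, call a random string \emph{$k$-wise uniform} if any $k$ or fewer of its entries are
jointly uniform.

\begin{theorem}[{\cite[Main Theorem~1]{PP}}]
There are absolute constants $c_1,c_2>0$ with the following property. Let the rows $x$ and the
columns $z$ of a matrix $\mathsf{M}$ with entries in $[0,1]$ be labeled by binary strings
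$\varphi(x)$ and $\psi(z)$ of a common length. Suppose that the labels of a uniform row and of a
uniform column are both $2d$-wise uniform, $d\ge1$. Suppose also that
$\mathsf{M}_{xz}=\Phi_z(\varphi(x))$, where each $\Phi_z$ is a real polynomial of degree at most
$d$. Choose $z$ uniformly, and flip each bit of $\psi(z)$ independently with probability
$t\in(0,\frac12)$. If the expected value of $\Phi_z$ at the resulting string is at most
$-\tau<0$, then
\[
\tau\exp(c_1d\,t^{3/2})\le c_2\,(\mathrm{rank}_{\mathrm{psd}}\,\mathsf{M})^2 .
\]
\label{thm:PP}
\end{theorem}

The statement in~\cite{PP} has $1-\sqrt{1-2t}$ in the exponent in place of $t$, and so is slightly
stronger. The theorem cannot be applied to $\Code$ directly, because $\Code$ has parity checks of
constant weight. We remove these checks by discarding coordinates. Most of the discarded symbols
can be recomputed locally, and the others lie inside the core. The next lemma shows that large
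combinations of local checks create no new short ones.

\begin{lemma}
Fix $\zeta>0$ and put $\kappa=R^2\zeta/8$. For almost all codes, whenever words
$\bh_v\in\code(v)^\perp$, extended by zeros, have a sum of weight at most $\kappa N$, fewer than
$\zeta n$ of them are nonzero.
\label{lem:dual}
\end{lemma}

\begin{IEEEproof}
Fix the set $U$ of vertices with $\bh_v\ne0$, where $|U|\ge\zeta n$. Put
$K=\Delta\sum_{v\in U}(1-\delta_v)\ge R\zeta N$. On each edge, the two entries are both zero, or
are nonzero and cancel, or have a nonzero sum. The number of edges of the second kind is at most
$\Delta\min(|U\cap A|,|U\cap B|)\le K/(1+R)$. The number of the third kind is at most $\kappa N$.
So there are at most $3^Nq^{K/(1+R)+2\kappa N}$ candidate families. By~(\ref{eq:prob}), each
consists of dual words with probability at most $4^nq^{-K}$. Since $KR/(1+R)\ge4\kappa N$, a union
bound that includes the choice of $U$ gives at most $48^Nq^{-2\kappa N}$. This is below $2^{-N}$
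for large $q$.
\end{IEEEproof}

\begin{theorem}
Let $q$ be a power of two. For almost all codes, the following holds with a set $T$ of at most
$(1+\varepsilon)N_0$ edges that is chosen before the code. For every error vector $\by$ with
support $T$, a convex decoder of size $r$ succeeds on at most a fraction $Cr^2e^{-cN}$ of the
codewords. The constants $C,c>0$ depend only on $\delta_A,\delta_B,\varepsilon,\Delta$ and $q$.
\label{thm:converse}
\end{theorem}

\begin{IEEEproof}
Choose $0<\zeta<R/4$ with $(\delta_A+4\zeta)(\delta_B+4\zeta)\le(1+\varepsilon)\delta_A\delta_B$.
Assume that $\gamma\le\zeta/2$ and that the conclusion of Lemma~\ref{lem:dual} holds.

\emph{Step 1: the core.} Put each vertex of $A$ into a set $V'$ with probability
$\delta_B+3\zeta$, and each vertex of $B$ with probability $\delta_A+3\zeta$, independently. The
number of neighbors of $v$ in $V'$ lies between $(\delta_v+2\zeta)\Delta$ and
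$(\delta_v+4\zeta)\Delta$, except with probability at most $2e^{-2\zeta^2\Delta}$. Each exceptional
event depends on at most $\Delta^2$ others. For large $\Delta$, the Lov\'asz local lemma gives a
set $V'$ for which these bounds hold at every $v\in V$. Let $T$ be the set of edges inside $V'$.
Double counting gives
\[
N_0\le|T|\le(\delta_A+4\zeta)(\delta_B+4\zeta)N\le(1+\varepsilon)N_0 .
\]

Split $E$ into $\Delta$ perfect matchings. Let $F$ be the part of $T$ in the
$\lfloor\zeta\Delta\rfloor$ matchings that meet $T$ most. Then $|F|\ge\zeta N_0/2$, and every
$v\in V'$ has at least $(\delta_v+\zeta)\Delta$ edges in $T\setminus F$. For each $v\notin V'$,
choose a set $\Pi_v$ of $\delta_v\Delta$ edges from $v$ into $V'$. Put
\[
I=E\setminus\Big((T\setminus F)\cup\bigcup_{v\notin V'}\Pi_v\Big).
\]
For $v\notin V'$, the set $E(v)\setminus\Pi_v$ lies in $I$ and is an information set of the MDS
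code $\code(v)$. Thus every $\bz\in\ff^I$ extends, by local encoding, to a word $\hat{\bz}$ on
$E\setminus(T\setminus F)$. Each symbol of $\hat{\bz}$ depends on at most $\Delta$ symbols of
$\bz$. If $\bz=\bx_I$ for a codeword $\bx$, then $\hat{\bz}$ agrees with $\bx$.

\emph{Step 2: bounded independence.} Let $\sum_v\bh_v$ be a word of $\Code^\perp$, with
$\bh_v\in\code(v)^\perp$, that is supported on $I$ and has weight at most $\kappa N$. The code
$\code(v)^\perp$ is MDS, so a nonzero $\bh_v$ has fewer than $\delta_v\Delta$ zeros.

Let $U=\{v\in V':\bh_v\ne0\}$. For $v\in U$, the word $\bh_v$ has more than $\zeta\Delta$ nonzero
entries on $T\setminus F$. Each of them is canceled at the other endpoint, which must lie in $U$.
If $U$ is nonempty, it therefore induces a subgraph of minimum degree greater than $\zeta\Delta$.
But $|U|<\zeta n$ by Lemma~\ref{lem:dual}, and the expander mixing lemma bounds the average degree
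of this subgraph by $(|U|/(2n)+\gamma)\Delta<\zeta\Delta$. Hence $U$ is empty. For $v\notin V'$,
the word $\bh_v$ then vanishes on $\Pi_v$, and so it is zero.

We have shown that no nonzero dual word of weight at most $\kappa N$ is supported on $I$.
Consequently, the restriction of a uniform codeword to $I$ is $\lfloor\kappa N\rfloor$-wise
uniform. The same holds for its translates, and for their expansions into $\log_2q$ bits per
symbol.

\emph{Step 3: the matrix.} Fix $\by$ and a decoder of size $r$, and let $\pi$ be the fraction of
codewords on which it succeeds. Assume that $\pi>0$. Index rows by $\bx\in\Code$ and columns by
$\bc\in\Code$. Label them by the binary expansions of $\bx_I$ and $(\bc+\by)_I$, respectively. If
the decoder fails on $\bc$, let $\Phi_{\bc}=0$. Otherwise, let
\[
\Phi_{\bc}(\bz)=\frac1N\Big(\big|\{e\notin T\setminus F:\ \hat z_e\ne c_e+y_e\}\big|-|F|\Big).
\]
This is a polynomial of degree at most $\Delta\log_2q$ in the bits of $\bz$. Put
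$\mathsf{M}_{\bx\bc}=\Phi_{\bc}(\bx_I)$. In a column where the decoder succeeds,
\[
N\,\mathsf{M}_{\bx\bc}=\big(\mathsf{d}(\bx,\bc+\by)-|T|\big)
+\big|\{e\in T\setminus F:\ x_e=c_e+y_e\}\big| .
\]
The first term is the value at $\Xi(\bx)$ of the objective minus its minimum over $\mathcal{K}$.
The second is a sum of at most $qN$ nonnegative matrices of rank one. Thus $\mathsf{M}$ has entries
in $[0,1]$ and psd rank at most $r+1+qN$.

The vector $\by$ vanishes on $E(v)$ for every $v\notin V'$. So the extension of $(\bc+\by)_I$
agrees with $\bc+\by$. Where the decoder succeeds, $\Phi_{\bc}$ therefore takes the value
$-|F|/N\le-\zeta\delta_A\delta_B/2$ at the label of its own column. Flipping each bit with
probability $t=\zeta\delta_A\delta_B/(4\Delta\log_2q)$ raises the expected value by at most
$\zeta\delta_A\delta_B/4$. For large $N$, Theorem~\ref{thm:PP} applies with
$d=\lfloor\kappa N/2\rfloor$ and $\tau=\pi\zeta\delta_A\delta_B/4$. It gives
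\[
\tfrac14\pi\zeta\delta_A\delta_B\exp(c_1d\,t^{3/2})\le c_2(r+1+qN)^2 ,
\]
which is the required bound. Bounded values of $N$ are covered by increasing $C$.
\end{IEEEproof}

Proposition~\ref{prop:distance} and Theorems~\ref{thm:sdp} and~\ref{thm:converse} together give our
main result.

\begin{corollary}
Let $q$ be a power of two. For almost all codes, a convex decoder of polynomial size corrects all
patterns of $(1-\varepsilon)\delta_A\delta_BN$ errors. Every convex decoder that corrects all
patterns of at most $(1+\varepsilon)\delta_A\delta_BN$ errors has size $2^{\Omega(N)}$. The minimum
distance is at least $(4-\varepsilon)\delta_A\delta_BN$.
\end{corollary}

\section{Discussion}
\label{sec:discussion}

For this ensemble, the product bound underestimates the minimum distance, but it is the exact
asymptotic radius of convex decoding at subexponential size. Such decoders reach at most about a
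quarter of the true distance. Table~\ref{tab:compare} compares the limiting fractions for
$\delta_A=\delta_B=(1-R)/2$.

\begin{table}[htb]
\centering
\begin{tabular}{||l||c|c|c|c|c||}
\hline\hline
Design rate $R$ & 0.1 & 0.3 & 0.5 & 0.7 & 0.9\\
\hline
LP guarantee of~\cite{Skachek}, all constituent codes of this distance & 5.06 & 3.06 & 1.56 & 0.56 & 0.06\\
LP guarantee of Theorem~\ref{thm:lp}, random constituent codes & 16.20 & 9.80 & 5.00 & 1.80 & 0.20\\
Radius of convex decoding, random constituent codes & 20.25 & 12.25 & 6.25 & 2.25 & 0.25\\
\hline\hline
\end{tabular}
\caption{Percentage of correctable worst-case errors, for large degree and large alphabet.}
\label{tab:compare}
\end{table}

The results have several limitations. We have not determined the worst-case radius of the LP
decoder itself. It lies between $\frac45\delta_A\delta_B$ and $\delta_A\delta_B$, and we conjecture
that the upper value is correct. Our codes are random, and the field required by
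Lemma~\ref{lem:generic}, although independent of $N$, is much larger than the one needed for
Reed--Solomon constituents. We make no claim about explicit codes or small alphabets. Finally, the
converse concerns one fixed feasible set with the Hamming objective. It does not exclude other
efficient algorithms between $\delta_A\delta_B$ and half the minimum distance.

\appendix

{\sl Proof of Lemma~\ref{lem:elementary}.}
Suppose first that $\alp\ge1$. The right-hand side is then $\alp+\frac45\bet-\frac35$. If
$\bet\ge\alp$, the left-hand side is $\frac45\bet$, and we are done. If $\bet\le\alp$, put
$t=\min(\alp\bet,\frac45)$. Since $\bet\ge t/\alp$, the difference of the two sides is at least
\[
\alp-t\Big(\alp-\frac{4}{5\alp}\Big)-\frac35\ \ge\ \frac{\alp}{5}+\frac{16}{25\alp}-\frac35
\ \ge\ \frac{8}{5\sqrt5}-\frac35\ >\ 0 .
\]

Now suppose that $\alp,\bet\le1$. Exchanging the variables so that $\bet$ is the larger one
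preserves the left-hand side and does not increase the right-hand side. So we may assume that
$\alp\le\bet$, and the left-hand side is at most $\alp\bet^2$. On $x\ge0$, the function
$(x+\bet-\frac45)_+-x\bet^2$ has its minimum at $x=(\frac45-\bet)_+$. For $\bet\ge\frac45$, this
minimum is nonnegative. For $\bet<\frac45$, five times the difference of the two sides is at least
\[
1-\bet-4\bet^2+5\bet^3=\Big(\bet-\frac58\Big)^2\Big(5\bet+\frac94\Big)+\frac{31-36\bet}{256}>0 .
\]
This completes the proof.

\end{document}
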